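\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\p}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pairs}{\mathcal{P}}
\newcommand{\Err}{\mathcal{E}}

\title{Learning Level Sets and Anomaly Detectors from Quantized Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rankAD anomaly detector sorts $n$ nominal points by a score, quantizes their ranks into $m$ levels, and fits a ranking SVM to the levels. We determine how many levels are needed. Suppose the score is within $\zeta$ of a function with $\beta$ derivatives in dimension $d$. On a band of regular levels, the minimax probability of misordering two new points is of exact order
\[
\zeta+m^{-\beta}+(nm)^{-\beta/(\beta+d)}+n^{-\beta/d},
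\]
uniformly over $2\le m\le n$, for all integers $d\geq 2$ and $\beta>\max(2,d/2)$. The ranking SVM itself attains this rate. Between two thresholds, therefore, doubling the number of levels is worth as much as doubling the sample. For $K$-NN scores, a very small power of $n$ levels preserves the accuracy of the input. We also bound the number of support vectors from below for every $m$, and find its exact order when $m=n$.
\end{abstract}

\section{Introduction}

A score-based anomaly detector accepts a test point when its score is high relative to the scores of the nominal data. Only the ordering induced by the score matters. A score that is expensive to evaluate can thus be replaced by any cheaper function with nearly the same level sets.

The rankAD algorithm of Root, Saligrama and Qian \cite{RSQ,QRS} does this for the $K$-nearest neighbor ($K$-NN) scores of \cite{ZS}. It quantizes the ranks of the sample into $m$ levels and trains a ranking SVM \cite{Joachims} on the pairs whose levels differ. The analysis in \cite{RSQ} takes all pairs, which is the case $m=n$. The experiments on real data use $m=3$, and a toy example shows the ranker reproducing level curves that it was never given. The choice of $m$ is left to experiment.

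We ask how much of an ordering survives quantization, and whether the ranking SVM recovers all that survives. We answer both questions up to constant factors. When there are few levels, the error is that of interpolating between $m$ surfaces. Past a first threshold it depends on $n$ and $m$ only through their product. Past a second threshold, which exists when $\beta\le d$, the quantized ranks are as informative as the real values of the score. The ranking SVM is optimal in all three regimes. The scores may carry bounded errors that depend on the sample in any way, and this lets us treat $K$-NN scores as well.

Earlier work falls into three groups. The statistical theory of pairwise ranking treats the empirical risk as a $U$-statistic. Cl\'emen\c{c}on, Lugosi and Vayatis \cite{CLV} obtain fast rates under noise conditions, and Lei and Shi \cite{LS} do so for Gaussian kernel rankers. Those bounds are at best of order $1/n$. They concern pairs with different labels, and so do not address the order inside a level. Our bound covers that order, and it is $o(1/n)$ for exact scores once $\beta>d$ and $m\gg n^{d/\beta}$.

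A second group studies recovery from exact orderings. Xu, Balakrishnan, Singh and Dubrawski \cite{Xu} combine a complete ranking with a few labels, and obtain the term $n^{-2\beta/d}$ in squared error for $\beta\le1$. Nguyen, Goyal and Varshney \cite{NGV} reconstruct a vector from a partial ordering of $n$ linear measurements, and observe numerically that the error can decay like $n^{-2}$. This is the limit of our rate at $m=n$ as $\beta\to\infty$.

The third group concerns noiseless samples. One smooth boundary can be learned from binary labels at the rate $n^{-\beta/(\beta+d-1)}$ \cite{KT}. Krieg and Sonnleitner \cite{KS} recover a Sobolev function from exact values at random points at the rate $n^{-\beta/d}$, with no logarithm. We borrow their idea of adapting the size of cubes to the sample. We know of no earlier result that gives the dependence on $m$, or the optimality of the ranking SVM, in our setting.

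Section 2 sets up the problem. Section 3 states and proves the upper and lower bounds. Section 4 applies them to $K$-NN scores and counts support vectors.

\section{Problem Setting \& Motivation}

Let $x_1,\dots,x_n$ be i.i.d.\ from a nominal distribution $\p_0$ with density $f_0$ on $\Omega=[0,1]^d$. Let $f$ be the function whose ordering is to be learned, and put $t_i=f(x_i)$. When $f=f_0$, the sets $\{f\ge t\}$ are the minimum volume sets of $\p_0$. The available scores are random variables $r_i$, otherwise arbitrary, with
\[
|r_i-t_i|\le\zeta,\qquad i=1,\dots,n.
\]
Rank the $r_i$ in increasing order, breaking ties arbitrarily. For $2\le m\le n$ the learner sees the points and the levels $y_i=\lceil m\,\mathrm{rank}_i/n\rceil$. The preference set is $\Pairs=\{(i,j):y_i>y_j\}$. We call the integers $\lfloor kn/m\rfloor$, $1\le k<m$, the \emph{cuts}. Thus $(i,j)\in\Pairs$ exactly when $\mathrm{rank}_j\le q<\mathrm{rank}_i$ for some cut $q$.

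Fix integers $d\ge2$ and $\beta>\max(2,d/2)$, constants $A\ge1$ and $\kappa>0$, and an interval $I_0=[a,b]$ with $a<b$. Put $I=[a-4\kappa,b+4\kappa]$. Let $W$ be the Sobolev space of functions on $\Omega$ with $\beta$ square integrable derivatives. Let $H$ be a reproducing kernel Hilbert space with $\|g\|_W\le A\|g\|_H$ for all $g\in H$. We assume:
\begin{itemize}
\item[(A1)] $1/A\le f_0\le A$, $\ \|f\|_{C^\beta}\le A$ and $\|f\|_H\le A$.
\item[(A2)] $\p_0(f\in J)\le A|J|$ for every interval $J$.
\item[(A3)] The band $B=f^{-1}(I)$ is nonempty, lies at distance at least $1/A$ from $\partial\Omega$, and has $\|\nabla f\|\ge1/A$ throughout.
\end{itemize}
Condition (A2) is the absence of flat spots in the sense of \cite{RSQ}. Condition (A3) says that the levels of interest are regular. The band may have several components, and the learner does not know it. Constants $c,C$ depend only on $d,\beta,A,\kappa,I_0$ unless we indicate otherwise, and $\asymp$ denotes equality up to such constants.

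For independent $X,X'\sim\p_0$, the error of a ranker $g$ is
\[
\Err(g)=\p\big\{f(X)\in I_0,\ (f(X)-f(X'))(g(X)-g(X'))\le0\big\}.
\]
The second point is unrestricted, and pairs inside one quantization level count.

To specify the ranker, put
\[
N(\tau)=\min(n,nm\tau),\qquad T(\tau)=N(\tau)\max(1,n\tau).
\]
We will see that about $T(\tau)$ preference pairs have a gap of order $\tau$, and that about $N(\tau)$ of them can be chosen disjoint. The ratio $T(\tau)/\tau$ is nondecreasing and at most $n^2$. For a margin $\gamma>0$ define
\begin{equation}\label{svm}
\hat g=\arg\min_{g\in H}\ \frac12\|g\|_H^2+\frac{V(g)}{\gamma T(\gamma)},\qquad
V(g)=\sum_{(i,j)\in\Pairs}\big(\gamma-g(x_i)+g(x_j)\big)_+ .
\end{equation}
Then $\hat g/\gamma$ is exactly the rankAD ranker with slack penalty $1/(\gamma^2T(\gamma))$.

\section{Quantized Ranks and Optimality}

\subsection{The Minimax Rate}

Set
\[
\rho=\max\big\{\zeta,\ m^{-\beta},\ (nm)^{-\beta/(\beta+d)},\ n^{-\beta/d}\big\}.
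\]

\begin{thm}\label{upper}
Assume (A1)--(A3) and let $0<\delta<1$. There are $C_*,\gamma_0,C>0$, depending also on $\delta$, with the following property. If $C_*\rho\le\gamma\le\gamma_0$, then with probability at least $1-\delta$,
\[
\Err(\hat g)\le C\gamma,
\]
and for some increasing function $\varphi$,
\[
\int_{I_0}\p_0\big(\{\hat g\ge\varphi(t)\}\,\triangle\,\{f\ge t\}\big)\,dt\le C\gamma .
\]
\end{thm}

The choice $\gamma=C_*\rho$ gives $\Err(\hat g)=O(\rho)$. (If $C_*\rho>\gamma_0$, this is trivial.) No method does better.

\begin{thm}\label{lower}
Let $\p_0$ be uniform, $H=W$, and $A$ sufficiently large. For all $2\le m\le n$, all $0\le\zeta\le1$ and every ranker $\tilde g$ computed from $(x_i,y_i)_{i\le n}$, there are an $f$ satisfying (A1)--(A3) and admissible scores $r_i$ such that
\[
\p\{\Err(\tilde g)\ge c\rho\}\ge1/7 .
\]
\end{thm}

\noindent{\bf Remark 1:} For exact scores the rate is
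\[
\rho=\begin{cases}
m^{-\beta}, & m\le n^{1/(\beta+d-1)},\\
(nm)^{-\beta/(\beta+d)}, & n^{1/(\beta+d-1)}\le m\le n^{\beta/d},\\
n^{-\beta/d}, & m\ge n^{\beta/d}.
\end{cases}
\]
At the first threshold, the whole family of level sets is learned at the classical rate for a single boundary. Matching the complete ordering takes $m\asymp n^{\min(1,\beta/d)}$ levels. The proof of Theorem \ref{lower} shows that the term $n^{-\beta/d}$ remains even if the values $t_i$ are revealed.

\medskip
\noindent{\bf Remark 2:} The space of a fixed Gaussian kernel, as used in \cite{RSQ}, embeds in $W$ for every $\beta$. If $f$ lies in that space, Theorem \ref{upper} applies with any $\beta$.

\subsection{Proof of Theorem \ref{upper}}

Increasing $\zeta$ if necessary, we may assume $\gamma=C_*\rho$. We choose $\gamma_0$ last, so $\rho$ is as small as we wish, and hence $n$ is as large as we wish. Put $h=\rho^{1/\beta}$. The definition of $\rho$ gives
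\begin{equation}\label{scales}
h\ge1/m,\qquad N(\rho)\ge h^{-d},\qquad N(\rho)h\ge n^{1/(\beta+1)}.
\end{equation}
The last inequality follows from $N(\rho)h\ge h^{-1}$ and $N(\rho)h\ge nh^\beta$.

We write a ranker as a function of $f$ plus a remainder, $g=\varphi\circ f+w$. The argument has three parts:
\begin{enumerate}
\item The loss $V(f)$ is small, so $\hat g$ has bounded norm and small loss.
\item There are many preference pairs with nearly equal values of $f$. Given these values, the two points of a pair are placed independently on their level surfaces.
\item On such pairs the loss is large unless $w$ is small and $\varphi'$ is bounded below.
\end{enumerate}

We first construct the decomposition. The set $f(B)$ is closed, and it is open in $I$ by (A3), so it equals $I$. Near a point of $B$ we may replace one coordinate by $f$. Apply the inverse function theorem at the points of a sufficiently fine net of $B$. This covers $B$ by at most $C$ charts
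\[
\Psi_k:I_k\times Z\to B,\qquad Z=[0,1]^{d-1},\qquad f(\Psi_k(t,z))=t.
\]
The charts and their inverses have $C^\beta$ norm at most $C$. Each $I_k\subset I$ is an interval of length at least $c$, and every subinterval of $I$ of length at most $c$ lies in some $I_k$. Take a partition of unity $(\chi_k)$ on $I$, subordinate to the relative interiors of the $I_k$, with $C^\beta$ norms at most $C$.

Let $\mu_t$ be the law of $X$ given $f(X)=t$. By the coarea formula, for $t\in I$ it has density proportional to $f_0/\|\nabla f\|$ with respect to surface measure, and the density of $f(X)$ is $\asymp1$ on $I$. Let $\sigma_{k,t}$ be the image of Lebesgue measure on $Z$ under $\Psi_k(t,\cdot)$. On the range of this map, $\mu_t\asymp\sigma_{k,t}$. Hence the probability measure $\nu_t=\sum_k\chi_k(t)\sigma_{k,t}$ satisfies $\mu_t\ge c\nu_t$. For $g\in W$ define
\[
\varphi(t)=\int g\,d\nu_t,\qquad w=g-\varphi\circ f\ \text{ on }B,\qquad w_k=w\circ\Psi_k .
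\]
These depend linearly on $g$. Write $\|w\|_1=\int_B|w|\asymp\max_k\|w_k\|_{L^1}$, and let $\|\cdot\|_\beta$ denote the order $\beta$ Sobolev norm on the domain at hand. The chain rule and the Sobolev embedding on an interval give
\begin{equation}\label{norms}
\|\varphi\|_{C^2}+\|\varphi\|_\beta+\|w_k\|_\beta\le C\|g\|_W .
\end{equation}

Below, $t_{(l)}$ and $r_{(l)}$ are order statistics, so $|t_{(l)}-r_{(l)}|\le\zeta$. We write $F$ for the distribution function of $f(X)$. It is $A$-Lipschitz by (A2).

\begin{lem}\label{teacher}
$\E V(f)\le C\gamma T(\gamma)$.
\end{lem}

\begin{proof}
A pair contributing to $V(f)$ has $-2\gamma\le t_i-t_j<\gamma$ and contributes at most $3\gamma$. By (A2), the expected number of such pairs is at most $3An^2\gamma$.

For a second bound, note that $r_j\le r_{(q)}\le r_i\le r_j+3\gamma$ for some cut $q$. So $t_i$ and $t_j$ are within $5\gamma$ of $t_{(q)}$. If $Z_q$ other values are within $5\gamma$ of $t_{(q)}$, this cut accounts for at most $Z_q(Z_q+1)$ pairs. The spacings of the uniform order statistics $F(t_{(l)})$ are exchangeable. Hence the part of $Z_q$ on either side of $t_{(q)}$ is stochastically dominated by a $\mathrm{Bin}(n,5A\gamma)$ variable, and $\E Z_q(Z_q+1)\le Cn\gamma\max(1,n\gamma)$. Sum over the cuts and take the smaller of the two bounds.
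\end{proof}

Call $(i,j)$ \emph{certified} if $t_i>t_{(q)}+2\rho$ and $t_j<t_{(q+1)}-2\rho$ for some cut $q$. Then $r_i>r_{(q)}$ and $r_j<r_{(q+1)}$, so $(i,j)\in\Pairs$ whatever the score errors are. A \emph{matching} is a set of pairs in which no index occurs twice.

\begin{lem}\label{pairs}
Let $\rho\le\tau\le\rho/h$ and $D=\lceil8An\tau\rceil$, so that $DN(\tau)\asymp T(\tau)$. With probability tending to one uniformly as $\rho\to0$, there are disjoint matchings $M_1,\dots,M_D$, determined by $t_1,\dots,t_n$, such that:
\begin{enumerate}
\item[(i)] each of their pairs is certified, with $t_i,t_j\in I$ and $0<t_i-t_j\le C_1\tau$;
\item[(ii)] for each $M_l$ and each interval $J\subset I$ with $|J|\ge C_0h$, at least $cN(\tau)|J|$ pairs have both values in $J$, and at most $CN(\tau)|J|$ pairs have a value in $J$.
\end{enumerate}
\end{lem}

\begin{proof}
The existence of such matchings is a property of the $t_i$ alone. To find its probability we may write $F(t_{(l)})=\Gamma_l/\Gamma_{n+1}$, where the $\Gamma_l$ are partial sums of independent standard exponential variables. Put $\lambda=8An\tau$.

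The \emph{block} of a cut $q$ is $\{q-2D+2,\dots,q+2D-1\}$. Keep every $u$th cut, where $u=\lceil5Dm/n\rceil$, provided its block lies in $\{1,\dots,n\}$. Up to rounding, the kept cuts are $\Delta=un/m\ge5D$ apart, so their blocks are disjoint. Also $\Delta\asymp\max(n/m,n\tau)\le nh$.

Call a kept cut \emph{tight} if
\[
\Gamma_{q+1}-\Gamma_{q+1-D}>\lambda/2,\quad
\Gamma_{q+D}-\Gamma_q>\lambda/2,\quad
\Gamma_{q+2D-1}-\Gamma_{q-2D+2}\le20\lambda .
\]
These events are independent across kept cuts and have a common probability $\pi$. If $D=1$, then $\pi=e^{-\lambda/2}-e^{-20\lambda}\asymp\lambda$. If $D\ge2$, then $\lambda\le D\le2\lambda$, and Chernoff's bound gives $1-\pi\le3e^{-cD}$. In this case the cut is also tight whenever all spacings in its block lie in $[1,2]$, so $\pi\ge c$ for every $D\ge2$. In both cases $\pi D\asymp n\tau$, whence
\[
\pi Dn/\Delta\asymp N(\tau).
\]

The following three statements hold with probability tending to one. First, $n/2\le\Gamma_{n+1}\le2n$. Second, each interval $J\subset I$ with $|J|\ge h$ contains $\asymp n|J|$ of the $t_i$; this follows from Chernoff's bound on a grid, since $nh\ge\sqrt n$. Third, each run of $\lceil nh/\Delta\rceil$ consecutive kept cuts contains $\asymp N(\tau)h/D$ tight cuts. If $D\le n^{1/(2\beta+2)}$, the third statement follows from (\ref{scales}), Chernoff's bound and a union bound. For larger $D$ it holds because all kept cuts are tight, except with probability $3ne^{-cD}$.

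Take each tight cut whose block has all its values in $I$. Pair each of the top $D$ order statistics of the block with each of the bottom $D$. Split this complete bipartite graph into $D$ perfect matchings, and put the $l$th one in $M_l$.

The first two tightness conditions give gaps in $t$ larger than $\lambda/(4An)=2\tau$, so the pairs are certified. The third, with the lower bound on the density of $f(X)$, gives $t_i-t_j\le C_1\tau$. If $C_0$ is large and $|J|\ge C_0h$, then at least $cN(\tau)|J|/D$ tight blocks have all their values in $J$, and at most $CN(\tau)|J|/D$ have a value in $J$. Each block that we use contributes $D$ pairs to $M_l$. This proves (ii).
\end{proof}

In the next two lemmas we condition on $t_1,\dots,t_n$, so that the $x_i$ are independent with laws $\mu_{t_i}$. We fix one matching $M$ from Lemma \ref{pairs} and write $N=N(\tau)$. Note that $|M|\le CN$. For $e=(i,j)$ let $L_e(g)=(\gamma-g(x_i)+g(x_j))_+$. A bar denotes conditional expectation with $g$ held fixed.

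\begin{lem}\label{mean}
Let $\|g\|_W\le R$.
\begin{enumerate}
\item[(a)] For $e=(i,j)\in M$, $\ \bar L_e(g)\ge c\,(\gamma-\varphi(t_i)+\varphi(t_j))_+$.
\item[(b)] If $\tau=\gamma$, then $\sum_{e\in M}\bar L_e(g)\ge cN\|w\|_1-CRN\gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), use $\mu_t\ge c\nu_t$ and Jensen's inequality in both variables. For (b), do this in one variable at a time. Since $|\varphi(t_i)-\varphi(t_j)|\le CR\gamma$, averaging the two resulting bounds gives
\[
\bar L_e(g)\ge c\int w_+\,d\mu_{t_j}+c\int w_-\,d\mu_{t_i}-CR\gamma .
\]
Fix $k$, and let $M^k$ consist of the pairs of $M$ with both values in $I_k$. By (\ref{norms}), $\int_Z\|w_k(\cdot,z)\|_\beta\,dz\le CR$. In particular $\int_Z|w_k(t_i,z)-w_k(t_j,z)|\,dz\le CR\gamma$ for $e\in M^k$, and so
\begin{equation}\label{onepair}
\bar L_e(g)\ge c\int_Z|w_k(t_j,z)|\,dz-CR\gamma .
\end{equation}

Next, every $v$ on $I_k$ with $\|v\|_\beta<\infty$ satisfies
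\begin{equation}\label{sampling}
\int_{I_k}|v|\le\frac CN\sum_{(i,j)\in M^k}|v(t_j)|+Ch^\beta\int_{I_k}|v^{(\beta)}| .
\end{equation}
To see this, divide $I_k$ into intervals $J$ of length between $2\beta C_0h$ and $4\beta C_0h$, and divide each $J$ into $2\beta$ equal pieces. Each piece contains at least $cNh$ of the nodes $t_j$. From every second piece select the node where $|v|$ is smallest. The $\beta$ selected nodes are at least $C_0h$ apart. Taylor's formula and Lagrange interpolation at these nodes give
\[
\sup_J|v|\le\frac C{Nh}\sum_{t_j\in J}|v(t_j)|+Ch^{\beta-1}\int_J|v^{(\beta)}| .
\]
Multiplying by $|J|$ and summing proves (\ref{sampling}).

Apply (\ref{sampling}) to $v=w_k(\cdot,z)$, integrate over $z$, and use (\ref{onepair}) and $h^\beta\le\gamma$. Pairs outside $M^k$ have nonnegative loss. Choosing the $k$ that maximizes $\|w_k\|_{L^1}$ gives (b).
\end{proof}

To pass from expected to observed loss, we bound a Rademacher average with a negative offset, in the spirit of \cite{LRS}. We use the contraction principle in the following form \cite{MZ}. If the $\psi_e$ are $1$-Lipschitz, the $\epsilon_e$ are independent random signs, and $a_e,b$ are real functions of $g$, then
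\[
\E\sup_g\Big[b(g)+\sum_e\epsilon_e\psi_e(a_e(g))\Big]\le\E\sup_g\Big[b(g)+\sum_e\epsilon_ea_e(g)\Big].
\]

\begin{lem}\label{deviation}
Let $\psi$ be $1$-Lipschitz and put $\psi_e(g)=\psi(g(x_i)-g(x_j))$. For $M'\subset M$ and $\eta>0$, the variable
\[
Y=\sup_{\|g\|_W\le R}\Big[\sum_{e\in M'}\big(\bar\psi_e(g)-\psi_e(g)\big)-\eta N\|w\|_1\Big]
\]
is nonnegative and has conditional expectation at most $C_\eta RN\rho$.
\end{lem}

\begin{proof}
Taking $g=0$ shows $Y\ge0$. Symmetrization and contraction give
\[
\E Y\le2\,\E\sup_g\Big[\sum_{e}\epsilon_e\big(\varphi(t_i)-\varphi(t_j)+w(x_i)-w(x_j)\big)-\frac\eta2N\|w\|_1\Big].
\]
Each map $g\mapsto\varphi(t_i)-\varphi(t_j)$ is a linear functional of norm at most $C\tau$ on the Hilbert space $W$. These terms therefore contribute at most $CR\tau\sqrt N$. This is at most $CRN\rho$, because $\tau/\rho\le1/h\le\sqrt N$.

Split the other terms according to the end of the pair and the first chart containing that end. Share the offset among the resulting sums, and rescale each chart to the unit cube. By (\ref{norms}) and homogeneity, it suffices to prove for each $\eta>0$ that
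\begin{equation}\label{rad}
\E\sup_{\|v\|_\beta\le1}\Big[\sum_e\epsilon_ev(\xi_e)-\eta N\|v\|_{L^1}\Big]\le C_\eta Nh^\beta .
\end{equation}
Here the $\xi_e$ are the chart coordinates of the ends, and a term is omitted when its end belongs to another chart. The terms are independent. By Lemma \ref{pairs}(ii) and $\mu_t\asymp\sigma_{k,t}$, every dyadic cube $Q$ of side at least $h$ satisfies $\sum_e\p(\xi_e\in Q)\le C_2N|Q|$.

Call such a cube \emph{good} if it contains at most $2C_2N|Q|$ of the $\xi_e$, and
\[
\Big|\sum_{\xi_e\in Q}\epsilon_ep(\xi_e)\Big|\le\eta N\|p\|_{L^1(Q)}
\]
for every polynomial $p$ of degree less than $\beta$. Apply Bernstein's inequality to the count and to each monomial rescaled to $Q$. Since all norms on these polynomials are equivalent, $Q$ fails to be good with probability at most $C\exp(-c_\eta N|Q|)$.

The supremum in (\ref{rad}) is always at most $CN$. As $N\ge h^{-d}$, the event that the unit cube is not good contributes at most $CNe^{-c_\eta N}\le C_\eta Nh^\beta$.

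Otherwise, start from the unit cube and subdivide a cube whenever its side is at least $2h$ and all its children are good. This ends in a partition into good cubes $Q$, with sides $\ell_Q$. Since $\beta>d/2$, the Bramble--Hilbert lemma gives a polynomial $p$ of degree less than $\beta$ with $\sup_Q|v-p|\le C\ell_Q^{\beta-d/2}|v|_{\beta,Q}$. Here $|v|_{\beta,Q}$ is the $L^2(Q)$ norm of the derivatives of order $\beta$. Hence
\[
\sum_{\xi_e\in Q}\epsilon_ev(\xi_e)\le\eta N\|v\|_{L^1(Q)}+C_\eta N\ell_Q^{\beta+d/2}|v|_{\beta,Q}.
\]
By Cauchy--Schwarz, the supremum is at most $C_\eta N(\sum_Q\ell_Q^{2\beta+d})^{1/2}$. A cube of side $\ell\ge2h$ belongs to the partition only if one of its children is not good. Summing over dyadic $\ell$,
\[
\E\sum_Q\ell_Q^{2\beta+d}\le(2h)^{2\beta}+C\sum_{\ell\ge2h}\ell^{2\beta}e^{-c_\eta(\ell/h)^d}\le C_\eta h^{2\beta}.
\]
Jensen's inequality now gives (\ref{rad}).
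\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
We discard fewer than ten events, each of probability at most $\delta/10$. The constants are chosen in the order $R,R_1,\Lambda,C_*,\gamma_0$. From now on $\varphi$ and $w$ are those of $\hat g$.

Compare $\hat g$ with $f$ in (\ref{svm}). Lemma \ref{teacher} and Markov's inequality give an $R\ge1$, depending on $\delta$, with
\begin{equation}\label{basic}
\|\hat g\|_W\le R,\qquad V(\hat g)\le R\gamma T(\gamma).
\end{equation}

\emph{Step 1: the remainder is small.} Take the matchings for $\tau=\gamma$. They are disjoint subsets of $\Pairs$. Apply Lemma \ref{deviation} to the hinge loss on each $M_l$, with $\eta$ equal to half the constant $c$ in Lemma \ref{mean}(b), and call the suprema $Y_l$. Then
\[
V(\hat g)\ge DN(\gamma)\big(\eta\|w\|_1-CR\gamma\big)-\sum_lY_l .
\]
Apply Markov's inequality to $\sum_lY_l$, and use (\ref{basic}) and $DN(\gamma)\asymp T(\gamma)$. We obtain
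\begin{equation}\label{wsmall}
\|w\|_1\le R_1\gamma ,
\end{equation}
where $R_1$, like $R$, does not depend on $C_*$.

\emph{Step 2: the slope is bounded below.} Let $\Lambda$ be a large constant, and put $\theta=1/(4C_1\Lambda)$ and $I_1=[a-3\kappa,b+3\kappa]$. We claim that
\begin{equation}\label{slope}
\varphi'\ge\theta\quad\text{on }I_1 .
\end{equation}
Suppose $\varphi'(t_0)<\theta$ for some $t_0\in I_1$. As $\beta\ge3$, (\ref{norms}) shows that $\varphi''$ is H\"older of order $1/2$ with constant $CR$. On the side of $t_0$ where $\varphi''(t_0)(t-t_0)\le0$, we thus have $\varphi'(t)\le\theta+CR|t-t_0|^{3/2}$. So $\varphi'\le2\theta$ on a subinterval of $I$ of length $u=c(R\Lambda)^{-2/3}\le\kappa$. Fix in advance a partition of $I$ into intervals of length between $u/4$ and $u/2$. Then $\varphi'\le2\theta$ on one of them, say $J$.

Take the matchings for $\tau=\Lambda\gamma$; this is allowed once $\gamma_0$ is small. A pair with both values in $J$ has $\varphi(t_i)-\varphi(t_j)\le2\theta C_1\tau=\gamma/2$. So $\bar L_e(\hat g)\ge c\gamma$ by Lemma \ref{mean}(a), and each matching contains at least $cN(\tau)u$ such pairs. Apply Lemma \ref{deviation} to each matching restricted to each interval of the partition, and apply Markov's inequality to the sum of all the suprema. With (\ref{wsmall}) this gives
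\[
V(\hat g)\ge DN(\tau)\big(cu\gamma-\eta R_1\gamma-C'\rho\big),
\]
where $C'$ depends on $\eta,u,R,\delta$ but not on $C_*$. Choose $\eta=cu/(4R_1)$ and then $C_*\ge4C'/(cu)$. Since $T(\Lambda\gamma)\ge\Lambda T(\gamma)$,
\[
V(\hat g)\ge cu\Lambda\,\gamma T(\gamma)\ge cR^{-2/3}\Lambda^{1/3}\,\gamma T(\gamma).
\]
The last constant $c$ does not depend on $\Lambda$. If $\Lambda$ is large in terms of $R$, this contradicts (\ref{basic}).

\emph{Step 3: points away from the band.} We claim that
\begin{equation}\label{outside}
\hat g<\varphi(a-\kappa)\ \text{ on }\{f<a-3\kappa\},\qquad
\hat g>\varphi(b+\kappa)\ \text{ on }\{f>b+3\kappa\}.
\end{equation}
The two statements are symmetric. Suppose the first fails at $x$. Since $\varphi(t)$ is an average of $\hat g$ over $\{f=t\}$, there is an $x'$ with $f(x')=a-2\kappa$ and $\hat g(x')\le\varphi(a-2\kappa)\le\hat g(x)-\theta\kappa$.

Bounded subsets of $W$ are equicontinuous. So there are balls about $x$ and $x'$, of radius bounded below in terms of $R$ and $\theta$, with two properties. First, $f<a-11\kappa/4$ on the former and $f>a-9\kappa/4$ on the latter. Second, every value of $\hat g$ on the former exceeds every value on the latter by at least $\theta\kappa/2$.

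By Lemma \ref{pairs}, some certified pair has both values in $[a-11\kappa/4,a-9\kappa/4]$. Hence $(i,j)$ is certified whenever $x_i$ is in the ball about $x'$ and $x_j$ is in the ball about $x$. With probability tending to one, every ball of this radius centered in $\Omega$ contains a fixed fraction of the sample. Thus $V(\hat g)$ is at least a fixed multiple of $n^2$. But (\ref{basic}) gives $V(\hat g)\le Rn^2\gamma^2$, a contradiction for small $\gamma_0$.

\emph{Step 4: the two errors.} Suppose $(X,X')$ is counted in $\Err(\hat g)$. If $f(X')\notin I_1$, then (\ref{slope}) and (\ref{outside}) force $|w(X)|\ge\theta\kappa$. If $f(X')\in I_1$, then
\[
\theta|f(X)-f(X')|\le2\max(|w(X)|,|w(X')|).
\]
Use Markov's inequality in the first case. In the second, treat each term of the maximum by conditioning on its point and applying (A2) to the other. This gives $\Err(\hat g)\le C\|w\|_1/\theta$.

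Finally, let $t\in I_0$ and $x\in\{\hat g\ge\varphi(t)\}\triangle\{f\ge t\}$. Then $f(x)\in I_1$ by (\ref{outside}), and $\theta|f(x)-t|\le|w(x)|$ by (\ref{slope}). Integrating first in $t$ bounds the second error by $C\|w\|_1/\theta$ as well. Now apply (\ref{wsmall}).
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

We use Assouad's method, and count the perturbations that can change the levels.

\begin{proof}
Let $x_*$ be the center of $\Omega$ and put
\[
f_*(x)=b+4\kappa+1-16(|I|+1)\|x-x_*\|^2 .
\]
Its band is a spherical shell of outer radius $1/4$. It satisfies (A1)--(A3) for large $A$; condition (A2) uses $d\ge2$. Write $x^1$ for the first coordinate, and fix a closed cube $Q_0\subset\{x^1>1/2,\ a<f_*<b\}$.

Let $\ell=c_0\rho^{1/\beta}$ with $c_0$ small. Choose $S\ge c\ell^{-d}$ disjoint cubes $Q\subset Q_0$ of side $\ell$. Let $u_Q$ be a fixed nonzero smooth bump with values in $[0,1]$, rescaled to have support inside $Q$. For $\omega\in\{0,1\}^S$ put
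\[
f_\omega=f_*+\ell^\beta\sum_Q\omega_Qu_Q .
\]
For small $c_0$ we have $a<f_\omega<b$ and $\partial_1f_\omega\le-c$ on $Q_0$. So all $f_\omega$ satisfy (A1)--(A3), with an $A$ that does not depend on $c_0$. Draw $\omega$ uniformly. If $\rho=\zeta$, use the scores $r_i=f_*(x_i)$. Otherwise use $r_i=f_\omega(x_i)$.

Call $Q$ \emph{visible} if flipping $\omega_Q$, with the sample fixed, changes some $y_i$. We show that the expected number of visible cubes is at most $S/2$. If $\rho=\zeta$ there are none. Otherwise, by symmetry, the expectation is twice that of the number of visible cubes with $\omega_Q=0$.

Flipping such a coordinate raises the scores in $Q$ by at most $\ell^\beta$ and leaves the others fixed. If the levels change, there are a cut $q$ and a point $x_i\in Q$ with
\[
\mathrm{rank}_i\le q,\qquad t_{(q+1)}-\ell^\beta\le t_i\le t_{(q+1)} .
\]
This gives three bounds on the expected number of these cubes.
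\begin{itemize}
\item Each contains a sample point, so there are at most $n$.
\item The value $t_{(q+1)}$ is the $q$th smallest among the points other than $x_i$, and that order statistic is independent of $x_i$. By (A2), the expected number of such $(i,q)$ is at most $Anm\ell^\beta$.
\item Each lies in one of the sets $\{|f_*-t_{(q+1)}|\le C\ell\}$, which have volume at most $C\ell$. So there are at most $Cm\ell^{1-d}$.
\end{itemize}
According as $\rho$ equals $n^{-\beta/d}$, $(nm)^{-\beta/(\beta+d)}$ or $m^{-\beta}$, the corresponding bound is at most $Cc_0\ell^{-d}$. For small $c_0$ this is at most $S/4$, as required.

Now consider the disjoint sets of pairs
\[
G_Q=\big\{(x,x'):x\in Q,\ (x')^1<1/2,\ f_*(x)<f_*(x')<f_*(x)+\ell^\beta u_Q(x)\big\}.
\]
Each has volume at least $c\ell^{d+\beta}$. On $G_Q$ we have $f_\omega(x)\in I_0$, and $f_\omega(x)>f_\omega(x')$ exactly when $\omega_Q=1$. Put $\tilde\omega_Q=1$ if $\tilde g(x)>\tilde g(x')$ on more than half of $G_Q$, and $\tilde\omega_Q=0$ otherwise. If $U$ is the number of cubes with $\tilde\omega_Q\ne\omega_Q$, then $\Err(\tilde g)\ge c\ell^{d+\beta}U$.

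When $Q$ is not visible, $\tilde\omega_Q$ is wrong for one of the two values of $\omega_Q$. Hence $\E U\ge S/4$. Since $U\le S$, it follows that $\p(U\ge S/8)\ge1/7$. On this event $\Err(\tilde g)\ge c\rho$. Some fixed $\omega$ attains at least the average probability.
\end{proof}

\section{Rank-Based Anomaly Detection}

\subsection{$K$-NN Scores}

We now take $f=f_0$, and rank the sample in decreasing order of the distance $R_i$ from $x_i$ to its $K$th nearest neighbor. To avoid boundary bias, we assume that $f_0$ has a periodic $C^\beta$ extension and measure distances on the torus. We take $d\ge3$, in which case every Morse density satisfies (A2) for some $A$. Put $\zeta_n=(\log n/n)^{2/(d+4)}$.

\begin{prop}\label{knn}
Assume (A1)--(A3) with $f=f_0$. Let
\[
K=\lceil n^{4/(d+4)}(\log n)^{d/(d+4)}\rceil,\qquad (n/\log n)^{2/(\beta(d+4))}\le m\le n,
\]
and let $\gamma$ be a sufficiently large multiple of $\zeta_n$. For large $n$, with probability at least $1-\delta$, both errors in Theorem \ref{upper} are at most $C_\delta\zeta_n$.
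\end{prop}

\begin{proof}
Let $v_d$ be the volume of the unit ball. The scores $r_i=K/((n-1)v_dR_i^d)$ induce the required ranks. The $\p_0$-mass of the ball of radius $R_i$ about $x_i$ is distributed as the $K$th smallest of $n-1$ uniform variables. By Chernoff's bound, with probability at least $1-1/n$ all these masses equal
\[
\frac K{n-1}\Big(1+O\big(\sqrt{\log n/K}\big)\Big).
\]
Then $R_i\le C(K/n)^{1/d}$. By Taylor's formula and symmetry, the same mass is $v_dR_i^d(f_0(x_i)+O(R_i^2))$. Hence $|r_i-f_0(x_i)|\le C\zeta_n$ for all $i$.

On the exceptional event redefine $r_i=f_0(x_i)$, and apply Theorem \ref{upper} with $\zeta=C\zeta_n$ and $\delta/2$. We have $m^{-\beta}\le\zeta_n$. Since $\beta>d/2$, the last two terms of $\rho$ are at most $n^{-1/3}\le\zeta_n$.
\end{proof}

\noindent{\bf Remark 3:} The exponent in the condition on $m$ is at most $2/21$, and is $1/20$ for $d=6$, $\beta=4$. This agrees with the finding in \cite{RSQ} that a handful of levels suffices. Proposition \ref{knn} is only a sufficient condition. When $f=f_0$ the sample locations themselves carry information about $f$, and Theorem \ref{lower} does not apply.

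\subsection{Time Complexity}

Testing a point costs $O(ds+\log n)$, where $s$ is the number of support vectors \cite{RSQ}. These are the points belonging to a pair with a positive dual variable in (\ref{svm}). For classification SVMs with label noise, $s$ grows linearly in $n$ \cite{Steinwart}. Here it is governed by $N(\gamma)$.

\begin{thm}\label{sv}
The constants in Theorem \ref{upper} can be chosen so that, with probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] $s\ge c_\delta\min(n,nm\gamma)$, whatever the value of $m$;
\item[(b)] $s\le C_\delta\min(n,n^2\gamma)$ when $m=n$.
\end{enumerate}
In particular, for exact scores, $m=n$ and $\gamma=C_*\rho$, the order of $s$ is $n^{\min(1,\,2d/(\beta+d))}$. This ranker is sparse if and only if $\beta>d$.
\end{thm}

\begin{proof}
By complementary slackness, a pair of $\Pairs$ has a positive dual variable if $\hat g(x_i)-\hat g(x_j)<\gamma$, and only if $\hat g(x_i)-\hat g(x_j)\le\gamma$. We work on the events (\ref{basic}) and (\ref{wsmall}).

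(a) Take one matching at scale $\tau=c_3\gamma/R$, with $c_3$ small. We have $\tau\ge\rho$ if $C_*$ is large. For one of its pairs, choose $k$ with $t_i,t_j\in I_k$. Let $\|g\|_W\le R$ and $g_k=g\circ\Psi_k$, and let $z,z'$ be independent and uniform on $Z$. By symmetry, $g_k(t_j,z)\le g_k(t_j,z')$ with probability at least $1/2$. Also
\[
\E|g_k(t_i,z)-g_k(t_j,z)|\le CR\tau\le\gamma/8.
\]
So $g_k(t_i,z)-g_k(t_j,z')\le\gamma/2$ with probability at least $1/4$.

Put $\psi(v)=\min(\gamma,(\gamma-v)_+)$. Since $\mu_t\ge c\sigma_{k,t}$, we get $\bar\psi_e(g)\ge c\gamma$. Lemma \ref{deviation} and Markov's inequality now yield
\[
\sum_e\psi_e(\hat g)\ge N(\tau)\big(c\gamma-\eta R_1\gamma-C'\rho\big)\ge\tfrac c2\gamma N(\tau),
\]
on choosing $\eta$ small and then $C_*$ large. Each nonzero term is at most $\gamma$ and comes from a support pair. These pairs are disjoint, and $N(\tau)\ge(\tau/\gamma)N(\gamma)$. This proves (a).

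(b) Now any two sample points form a preference pair in one order, and $T(\gamma)=n^2\gamma$. Let $Z_\tau(g)$ count the sample points whose $g$-value is within $\tau$ of that of another sample point. By (\ref{basic}), at most $2Rn^2\gamma$ preference pairs have $\hat g(x_i)-\hat g(x_j)\le\gamma/2$. Therefore
\begin{equation}\label{counts}
Z_{\gamma/2}(\hat g)\le4Rn^2\gamma,\qquad s\le Z_\gamma(\hat g)+4Rn^2\gamma .
\end{equation}

It remains to compare the two scales. Fix $g$ and $\tau$. Consider two grids on the line with cells of length $6\tau$, one shifted by $3\tau$. Two values within $3\tau$ of each other share a cell in at least one grid. For one grid, condition on the cells containing the values $g(x_i)$, and form as many disjoint pairs inside cells as possible, say $k$. At most $3k$ points share their cell with another point.

By Cauchy--Schwarz, the two values of a pair fall in the same sixth of their cell with probability at least $1/6$, independently across pairs. So $Z_\tau(g)\ge k/6$, except with conditional probability $e^{-k/48}$. Using both grids, for any $u>0$,
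\[
\p\{Z_{3\tau}(g)>6u+36Z_\tau(g)\}\le2e^{-u/48}.
\]

For $\beta>d/2$, the unit ball of $W$ has an $\varepsilon$-net in the supremum norm of logarithmic size at most $C\varepsilon^{-d/\beta}$ \cite{BS}. Take a $\gamma/16$-net of the ball of radius $R$. By (\ref{scales}), its logarithmic size is at most $C_\delta n^2\gamma$, and $n^2\gamma\ge1$. Apply the last display to every element of the net, with $\tau=3\gamma/8$ and $u$ a large multiple of $n^2\gamma$. If $g$ is the element nearest to $\hat g$, then
\[
Z_\gamma(\hat g)\le Z_{3\tau}(g)\le6u+36Z_\tau(g)\le6u+36Z_{\gamma/2}(\hat g).
\]
With (\ref{counts}) and $s\le n$, this proves (b).
\end{proof}

\section{Conclusions}

We have found the minimax error of learning a smooth ordering from $m$-level ranks, for every $m$, and shown that the ranking SVM in rankAD attains it. An error $\varepsilon\ge\max(\zeta,n^{-\beta/d})$ takes on the order of
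\[
\varepsilon^{-1/\beta}+n^{-1}\varepsilon^{-(\beta+d)/\beta}
\]
levels. Few levels are needed for $K$-NN scores, while accurate scores reward many more.

Three matters remain open. Our margin $\gamma$ depends on $\beta$ and $\zeta$, and we have not analyzed its selection by cross validation. Our error is measured on regular levels, which excludes the levels of modes and saddle points. Finally, the upper bound on the number of support vectors is proved only for $m=n$.

\end{document}
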